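# Uniqueness and stability of near-field phase retrieval in inhomogeneous and nonlinear media

Claude

*Autonomous unpublished manuscript*

**Abstract.** In propagation-based phase contrast imaging, a wave field has to be recovered from its intensity in one plane. The known uniqueness and stability results rest on explicit formulas for free propagation and on special reference waves. We show that neither is needed. The field may solve a paraxial equation with a non-decaying complex potential and a nonlinearity, and the illumination may be distorted. Far from the specimen we require only boundedness, uniform continuity and a reference wave bounded away from zero. One hologram then determines a thin specimen of any strength, with a Lipschitz constant exponential in the Fresnel number, as in the linearized vacuum model. For thick, multiply scattering specimens it determines the transmitted wave with Hölder stability, and Lipschitz stability fails. For uniqueness, compact support can be replaced by Gaussian decay on one half-plane, and we find the critical rate. In particular, one density snapshot determines a localized perturbation of a Gross–Pitaevskii condensate.

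## 1. Introduction

In inline holography, a coherent beam traverses a specimen and its intensity is recorded some distance downstream. The scattered wave interferes with the part of the beam that missed the specimen, so the recorded *hologram* carries information on both refraction and absorption. The method is widely used with X-rays and electrons. Holographic imaging has also been carried out through nonlinear optical media [1]. In each case a complex field is sought from real data.

For a thin, compactly supported specimen in vacuum, Maretzke [8] proved that one hologram suffices. Maretzke and Hohage [11] showed that the linearized problem is even well-posed, with an error amplification that is at most exponential in the Fresnel number. See [9, 10] for finite detectors and further developments. For the Helmholtz equation, Novikov [13] proved that the intensity on a plane determines a wave radiating into a homogeneous exterior, given a plane reference wave.

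These arguments use entire functions, the Fourier form of the Fresnel propagator, or convergent far-field expansions. Such structure is lost under an arbitrarily small non-analytic distortion of the beam or of the surrounding medium. The same applies to the classical observation that the quadratic term of a vacuum hologram is band-limited, which offers a separate route to the nonlinear problem in that case. It is therefore unclear whether well-posedness is a property of holography or of its idealized model. Indeed, [11] leaves open the nonlinear model, other illuminations and objects without a support constraint, and suggests applications in quantum mechanics. Thick specimens are raised in [8].

The goal of this work is to show that uniqueness and well-posedness hold without that structure. We allow distorted illumination and inhomogeneous, absorbing and nonlinear media. Nothing is linearized, and the distortions need not be small or decay at infinity. The proofs develop the reading of Gabor holography in [11] into a boundary condition for Carleman estimates.

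The results may also be viewed as phaseless unique continuation theorems for Schrödinger equations. Kenig, Ponce and Vega [7] and Ionescu and Kenig [6] proved uniqueness for solutions that agree on large sets at two times. Escauriaza, Kenig, Ponce and Vega [4] found the sharp Gaussian threshold, and Wang, Wang and Zhang [16] proved two-time observability for the free equation. These theorems need the complex field at both times, whereas we know only a modulus at the second. The reference wave is essential. Without one, finitely many intensities do not determine a general free wave [5], and in two or more dimensions even the intensities at all times do not [14].

The model and the main results are stated in §2. The weighted estimates are derived in §3 and applied to stability in §4 and to uniqueness in §5. We discuss limitations in §6.

## 2. Imaging problems and main results

### 2.1. Physical model

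Let $k$ be the wavenumber and $d$ the distance to the detector. We measure the axial coordinate $t\in[0,1]$ in units of $d$, and the lateral coordinate $x\in\mathbb R^m$, $m\ge1$, in units of $\sqrt{d/k}$. A stripe of physical width $b$ then becomes $\{|x_1|\le R\}$, and its Fresnel number in the convention of [11] is
$$\mathfrak f=kb^2/d=4R^2 .$$
On $\mathcal Q=[0,1]\times\mathbb R^m$ the wave envelope satisfies
$$L\Psi=\big(V(t,x)+n(|\Psi|^2)\big)\Psi,\qquad L=i\partial_t+\tfrac12\Delta . \tag{2.1}$$
Here $V\in L^\infty(\mathcal Q)$ and $n\in C^1([0,\infty))$ may be complex-valued. The hologram is $I=|\Psi(1)|^2$. For $V=n=0$ we obtain Fresnel propagation. For $V=0$ and $n(|\Psi|^2)=|\Psi|^2-1$ we obtain the Gross–Pitaevskii equation.

We write $\|\cdot\|$ for the norm of $L^2(\mathbb R^m)$, and $\|\cdot\|_S$ for the $L^2$-norm over a subset $S$ of $\mathbb R^m$ or $\mathcal Q$.

### 2.2. Inverse problems and assumptions

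A thin specimen multiplies the illumination at $t=0$ by an unknown transmission function. A thick specimen is an unknown part of $V$.

**Inverse Problem 1 (Thin specimens).** Given the medium, and given $\Psi(0)$ outside a stripe, recover $\Psi(0)$ from a noisy hologram.

**Inverse Problem 2 (Thick specimens).** Given $\Psi(0)$, and given the medium outside $[0,\frac12]\times\{|x_1|\le R\}$, recover $\Psi(1)$ from a noisy hologram.

**Inverse Problem 3 (No support constraint).** Given the medium, and given $\Psi(0)$ only asymptotically as $x_1\to+\infty$, recover $\Psi(0)$ from a hologram.

To compare two fields $\Psi_1,\Psi_2$ with holograms $I_1,I_2$, put
$$H=\Psi_1-\Psi_2,\qquad F=LH,\qquad W=\Psi_1(1)+\Psi_2(1).$$
We always assume $H\in C([0,1];L^2)$ and $F\in L^2(\mathcal Q)$.

Fix $M\ge1$ and a modulus of continuity $\omega$. A function is *regular* if it is bounded by $M$ and has modulus of continuity $\omega$. The pair of fields is *admissible on* $G\subset\mathbb R^m$ if:

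- **(A1)** $F=AH+B\overline H$ on $[0,1]\times G$, with regular coefficients $A,B$;
- **(A2)** $W$ is regular on $G$, and $|W|\ge1/M$ there.

The fields *share the medium* on an interval $J$ if $|F|\le2M|H|$ on $J\times\mathbb R^m$. Our theorems use only these conditions. Let us explain when they hold.

In a linear medium, (A1) holds with $A=V$ and $B=0$ if the two potentials coincide and are regular over $G$. Elsewhere they may be rough. In a nonlinear medium, $A$ and $B$ are the derivatives of the right-hand side of (2.1) with respect to $\Psi$ and $\overline\Psi$, averaged over the segment from $\Psi_2$ to $\Psi_1$. Thus (A1) holds for suitable $M,\omega$ if $V,\Psi_1,\Psi_2$ are bounded and uniformly continuous over $G$.

Condition (A2) says that a reference wave is present. Suppose that the empty beam is bounded, uniformly continuous and bounded away from zero at $t=1$. Then (A2) holds outside a sufficiently wide stripe, for suitable $M,\omega$, whenever the scattered waves at $t=1$ are continuous and tend to zero at infinity. Examples are:

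- perturbations of $\Psi(0)$ in $L^1\cap L^2$ propagating in vacuum, by the Riemann–Lebesgue lemma;
- bounded, compactly supported thick specimens in a plane wave, by the same lemma and Duhamel's formula;
- Gross–Pitaevskii solutions in $1+C([0,1];H^s)$ with $s>m/2$.

The stripe in the following theorems must therefore contain the specimen and the region where its diffraction pattern can cancel the reference wave.

### 2.3. Stability estimates and uniqueness

We measure the data error and the a priori size of the difference by
$$\delta=\|I_1-I_2\|_G+\|H(0)\|_G,\qquad \mathcal E=\sup_t\|H(t)\|+\|F\|_{\mathcal Q}.$$
The second term of $\delta$ allows for errors in the illumination and in the support constraint.

**Theorem 2.1 (Well-posedness of Inverse Problem 1).** *Let $\Psi_1,\Psi_2$ be admissible on $G=\{|x_1|>R\}$ and share the medium on $[0,1]$. Then, with $\mathfrak f=4R^2$,*
$$\|\Psi_1(0)-\Psi_2(0)\|\le C\,e^{c\mathfrak f}\,\delta . \tag{2.2}$$
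*Here $c$ is an absolute constant and $C$ depends only on $m,M,\omega$.*

The medium and the illumination affect only the prefactor. The hologram inside the stripe is not used.

**Theorem 2.2 (Stability estimate for Inverse Problem 2).** *Let $\Psi_1,\Psi_2$ be admissible on $G=\{|x_1|>R\}$ and share the medium on $[\frac12,1]$. With $c,C$ as above and an absolute constant $\theta\in(0,1)$,*
$$\|\Psi_1(1)-\Psi_2(1)\|\le C\big(e^{c\mathfrak f}\delta+\mathcal E^{1-\theta}\delta^\theta\big). \tag{2.3}$$

**Theorem 2.3 (Uniqueness for Inverse Problem 3).** *Let $\Psi_1,\Psi_2$ be admissible on a half-space $G=\{x_1>x_*\}$ and share the medium on $[0,1]$. Suppose that*
$$I_1=I_2\ \text{ on }G,\qquad \|e^{ax_1^2}H(0)\|_G<\infty .$$
*Then $\Psi_1=\Psi_2$ in each of the following cases:*

*(a) $a>\frac14$;*

*(b) $a>0$, $|\Psi_1(0)|=|\Psi_2(0)|$ on $G$, and $\Psi_1(0)+\Psi_2(0)$ also satisfies (A2).*

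Part (a) is a phaseless version of Hardy's uncertainty principle. It is false for every $a<\frac14$, already in vacuum (§5.3). Part (b) covers pure phase objects and measurements in two planes. We record two consequences.

**Corollary 2.4 (One snapshot).** *Let $V$ and two solutions $\Psi_1,\Psi_2$ of (2.1) be bounded and uniformly continuous on $\mathcal Q$, with $\Psi_1-\Psi_2\in C([0,1];L^2)$. Suppose that on a half-space $G=\{x_1>x_*\}$ the functions $|\Psi_1(1)|$ and $|\Psi_2(1)|$ agree and are bounded away from zero. If $e^{ax_1^2}(\Psi_1(0)-\Psi_2(0))\in L^2(G)$ for some $a>\frac14$, then $\Psi_1=\Psi_2$.*

**Corollary 2.5 (Tomography with multiple scattering).** *Let $m\ge2$ and $n=0$. A bounded potential with compact support in $[0,\frac12]\times\mathbb R^m$ is determined by the holograms of the tilted plane waves $\Psi(0)=e^{i\xi\cdot x}$, $\xi\in\mathbb R^m$.*

## 3. Weighted estimates

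### 3.1. Principal approach

Our starting point is the exact identity
$$I_1-I_2=\Re\big(\overline W H(1)\big).$$
If $W$ is a real constant and $I_1=I_2$, then $H(1)$ is imaginary. In vacuum, $-\overline{H(2-t)}$ then continues $H$ to a wave that is localized again at $t=2$. This is the mechanism of [11, §3.1]. In general the detector acts as a mirror with phase factor $W/\overline W$. A wave that travels from the specimen to a distant detector point has a large outward frequency. Conjugation reverses this frequency, and a uniformly continuous phase factor cannot restore it.

To make this precise, let the pair be admissible on $G=\{x_1>0\}$. Replace $A,B,W$ by their even extensions in $x_1$ from this half-space. Then
$$F=AH+B\overline H+F_0,\qquad H(1)=-\vartheta\,\overline{H(1)}+r,\qquad \vartheta=W/\overline W. \tag{3.1}$$
The source $F_0$ vanishes for $x_1>0$ and satisfies $\|F_0\|_{\mathcal Q}\le2M\mathcal E$. The factor $\vartheta$ is unimodular and uniformly continuous. The residual satisfies
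$$\|r\|\le2\mathcal E,\qquad \|r\|_G\le2M\|I_1-I_2\|_G. \tag{3.2}$$

We separate positive from negative frequencies after inserting an exponential weight. This idea is used in [7], and sign multipliers of this kind go back to Nirenberg and Treves [12].

### 3.2. A multiplier inequality

From now on $R$ is a large parameter, and
$$\hbar=R^{-2},\qquad s=x_1/R,\qquad P=-i\hbar\partial_s .$$
A function $\mu(\eta)$ is identified with the Fourier multiplier $\mu(P)$. Constants, and terms $o(1)$ as $R\to\infty$, are uniform for fixed $m,M,\omega$ and fixed auxiliary functions.

Let $k_\mu$ be the convolution kernel of $\mu(P)$ in $s$. If $\mu^{(j)}\in C_c^\infty$, then $s^jk_\mu$ is the kernel of $(i\hbar)^j\mu^{(j)}(P)$ and has $L^1$-norm $O(\hbar^j)$. Taylor's formula and Schur's test give the following operator norm estimates for smooth $\psi(s)$:
$$
\begin{aligned}
{[\psi,\mu]}&=O(\hbar)&&\text{if }\psi'\in L^\infty,\ \mu'\in C_c^\infty,\\
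\tfrac i\hbar[\psi,\mu]&=-\psi'\mu'+O(\hbar)&&\text{if }\psi''\in L^\infty,\ \mu''\in C_c^\infty,\\
\psi^2\mu+\mu\psi^2&=2\psi\mu\psi+O(\hbar^2)&&\text{if }\psi'\in L^\infty,\ \mu''\in C_c^\infty .
\end{aligned}\tag{3.3}
$$
A regular function of $x$ is uniformly approximated by its mollifications, whose $s$-derivatives are $O(R)$. The first estimate therefore also yields
$$[A,\mu],\ [B,\mu],\ [\vartheta,\mu]=o(1)\qquad\text{if }\mu'\in C_c^\infty . \tag{3.4}$$

A *weight* is a pair of real functions $\varphi(t,s),v(t,s)$ such that
$$\rho:=\varphi_s\ge0,\qquad \varphi_t+v\rho=0,$$
and $\varphi,v,\sqrt\rho$ are smooth and bounded with all derivatives. Thus $v$ is the velocity of the level sets of $\varphi$. We set
$$E=\rho\rho_s-v_t-vv_s,\qquad \sigma=\int_0^sv\,ds',$$
$$u=e^{R^2\varphi}H,\qquad g=e^{-iR^2\sigma}u,\qquad f=e^{R^2(\varphi-i\sigma)}F .$$

**Lemma 3.1.** *Let $q(t,\eta)$ be smooth and real, with $q_\eta$ compactly supported and $\eta q\ge0$. Let $\nu(t,\eta)$ be bounded and continuous, with $0\le\nu\le\eta q$. For any $H\in C([0,1];L^2)$ with $F=LH\in L^2(\mathcal Q)$,*
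$$
\begin{aligned}
\langle qg,g\rangle\Big|_{t=0}^{t=1}\ge\int_0^1\Big(&\Re\big\langle(q_t+Eq_\eta-v_sPq_\eta)g,g\big\rangle+2R^2\langle\nu\sqrt\rho\,g,\sqrt\rho\,g\rangle\\
&+2\Im\langle f,qg\rangle-CR^{-2}\|g\|^2\Big)\,dt ,
\end{aligned}
$$
*where $C$ depends only on $\varphi,v,q$.*

*Proof.* Every term is continuous in $(H,F)\in C([0,1];L^2)\times L^2(\mathcal Q)$. By approximating $H(0)$ and $F$ in Duhamel's formula, we may assume that $H$ is smooth with values in the Schwartz class.

Conjugating $L$ and using $\varphi_t+v\rho=0$ gives $\partial_tg=-i\mathcal Ag+\mathcal Sg-if$, with the symmetric operators
$$\mathcal A=-\tfrac12\Delta+\tfrac1{2\hbar}(vP+Pv)+\tfrac1\hbar U,\qquad \mathcal S=\tfrac1{2\hbar}(\rho P+P\rho).$$
Here $U=\sigma_t+\frac12(v^2-\rho^2)$, so that $U_s=-E$. Hence
$$\tfrac d{dt}\langle qg,g\rangle=\big\langle(q_t+i[\mathcal A,q]+q\mathcal S+\mathcal Sq)g,g\big\rangle+2\Im\langle f,qg\rangle .$$
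Put $\mu=\eta q$. Since $[v,q]P=[v,\mu]-i\hbar\,qv_s$, (3.3) gives
$$i[\mathcal A,q]=\tfrac i\hbar[v,q]P+\tfrac12[v_s,q]+\tfrac i\hbar[U,q]=-v_sPq_\eta+Eq_\eta+O(\hbar),$$
$$q\mathcal S+\mathcal Sq=\tfrac1\hbar(\mu\rho+\rho\mu)+\tfrac i2[q,\rho_s]=2R^2\sqrt\rho\,\mu\sqrt\rho+O(\hbar).$$
Use $\mu\ge\nu$ and integrate. ∎

### 3.3. Estimate in the detector plane

The next lemma is the only place where the hologram enters.

**Lemma 3.2.** *Suppose that $v(1,\cdot)\ge v_0>0$, that $q(1,\cdot)\le1$, and that $q(1,\eta)\le-35$ for $\eta\le-v_0/2$. Then for large $R$, at $t=1$,*
$$\langle qg,g\rangle\le-\|g\|^2+16\|e^{R^2\varphi}r\|^2 .$$

*Proof.* Split $g=g_-+g_+$ into the parts with frequencies $\eta\le-v_0/2$ and $\eta>-v_0/2$. Choose a smooth $\mu$ with $0\le\mu\le1$, equal to $0$ on $(-\infty,-v_0]$ and to $1$ on $[-v_0/2,\infty)$. We claim that
$$\|\mu\,e^{-2i\sigma/\hbar}\,\overline{g_+}\|\le C\hbar\|g\|. \tag{3.5}$$
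The operator $e^{2i\sigma/\hbar}\mu\,e^{-2i\sigma/\hbar}$ has kernel $k_\mu(s-s')e^{2i(\sigma(s)-\sigma(s'))/\hbar}$. Replacing $\sigma(s)-\sigma(s')$ by $v(s)(s-s')$ changes the exponential by $O(|s-s'|^2/\hbar)$, and hence the operator by $O(\hbar)$. The new operator, applied to $\overline{g_+}$ and evaluated at $s$, gives the value at $s$ of $\mu(P-2v(s))\overline{g_+}$, with $v(s)$ frozen. This is zero, because $\overline{g_+}$ has frequencies $\eta\le v_0/2$, for which $\eta-2v(s)<-v_0$. The computation is valid for Schwartz functions with the frequency support of $g_+$, and (3.5) follows by density.

By (3.1), $g=-\vartheta e^{-2i\sigma/\hbar}\overline g+e^{R^2(\varphi-i\sigma)}r$. With (3.4) and (3.5), this gives
$$\|g_+\|\le\|\mu g\|\le\|g_-\|+\|e^{R^2\varphi}r\|+o(1)\|g\|.$$
For large $R$ we obtain $\|g\|\le3\|g_-\|+2\|e^{R^2\varphi}r\|$, and so $\|g\|^2\le18\|g_-\|^2+8\|e^{R^2\varphi}r\|^2$. The assertion follows from $\langle qg,g\rangle\le\|g\|^2-36\|g_-\|^2$. ∎

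### 3.4. Estimate at lateral infinity

So far $H$ is only known to be square integrable. We now prove a first decay estimate for the tail
$$T(X)=\|H\|_{[0,1]\times\{x_1>X\}}+\|H(1)\|_{\{x_1>X\}} .$$
This is the step that needs uniform continuity of $A$ and $B$.

**Proposition 3.3.** *There are $C,\gamma_0>0$, depending only on $m,M,\omega$, such that*
$$T(X)\le C\big(\delta+e^{-\gamma_0X^2}\mathcal E\big)\qquad\text{for all }X\ge0 .$$

*Proof.* **Step 1: multiplier and weight.** Let $\chi$ be smooth, equal to $0$ on $(-\infty,2]$ and to $\pi/2$ on $[3,\infty)$, with $\chi'>0$ on $(2,3)$. Put $p_+=\sin\chi$, $p_-=\cos\chi$, $\Lambda=4M+1$, and
$$\tilde q=\alpha p_+^2-\beta p_-^2,\qquad \alpha=e^{\Lambda(t-1)},\qquad\beta=35e^{\Lambda(1-t)} .$$
The function $\tilde q(t,\cdot)$ has exactly one zero $v(t)$. It lies in $(2,3)$ and is simple, hence smooth in $t$. The multiplier $q(t,\eta)=\tilde q(t,\eta+v(t))$ satisfies the assumptions of Lemmas 3.1 and 3.2 with $v_0=2$.

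Fix $\Gamma$ with $\Gamma=0$ on $(-\infty,0]$, $\Gamma=1$ on $[1,\infty)$ and $\sqrt{\Gamma'}$ smooth. For $0<\gamma\le1$ take
$$\varphi=\gamma\,\Gamma\Big(s-\int_0^tv\,dt'\Big).$$
Then $\varphi=0$ for $s\le0$ and $\varphi=\gamma$ for $s\ge4$. The constants $C$ below do not depend on $\gamma$.

Since $v$ does not depend on $s$, we have $qg=e^{-iR^2\sigma}\tilde qu$. Moreover, $q_t+Eq_\eta$ is the corresponding translate of $\tilde q_t+\rho\rho_s\tilde q_\eta$. Put
$$\mathcal N=\alpha\|p_+u\|^2+\beta\|p_-u\|^2\ge e^{-\Lambda}\|u\|^2 .$$
Lemma 3.1 with $\nu=0$ and Lemma 3.2 give
$$
\begin{aligned}
\|u(1)\|^2+\int_0^1\Big(\Lambda\mathcal N&-(C\gamma+o(1))\|u\|^2+2\Im\langle Au+B\overline u+F_0,\tilde qu\rangle\Big)dt\\
&\le C\|u(0)\|^2+16\|e^{R^2\varphi(1)}r\|^2 .
\end{aligned}\tag{3.6}
$$

**Step 2: terms controlled by $\mathcal N$.** By (3.4),
$$|\langle Au,\tilde qu\rangle|\le M\mathcal N+o(1)\|u\|^2 .$$
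Choose an even smooth cutoff $0\le p_0\le1$, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. Write $\tilde q=-\beta p_0^2+q_1$, so that $q_1=0$ on $[-1,1]$. Since $p_0\overline u=\overline{p_0u}$ and $p_0\le p_-$,
$$\beta|\langle B\overline u,p_0^2u\rangle|\le M\mathcal N+o(1)\|u\|^2 .$$
Up to complex conjugation, the remaining contribution of $B$ is
$$Z=\int_{\mathcal Q}\overline B\,u\,(q_1u)\,dx\,dt .$$

**Step 3: the term $Z$.** Its integrand oscillates rapidly in $t$. We exploit this by an integration by parts, as in the normal form method [15]. Let $\mathcal K(t)$ be the Fourier multiplier on $\mathbb R^m$ with symbol $-q_1(t,\xi_1/R)/|\xi|^2$, and put $z=\mathcal Ku$. Then $\Delta z=q_1u$ and
$$R^2\|\mathcal K\|+R^2\|\partial_t\mathcal K\|+R\|\nabla\mathcal K\|\le C. \tag{3.7}$$
Replace $\overline B$ by a mollification $B_\varepsilon$ in $(t,x)$ with $|B_\varepsilon-\overline B|\le\varepsilon$ and $|B_\varepsilon|\le M$. This changes $Z$ by at most $C\varepsilon\|u\|_{\mathcal Q}^2$. For smooth $H$ we have
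$$u\Delta z=uLz+zLu-i\partial_t(uz)+\tfrac12(u\Delta z-z\Delta u), \tag{3.8}$$
$$Lz=\mathcal KLu+i(\partial_t\mathcal K)u,\qquad Lu=e^{R^2\varphi}F+\partial_{x_1}(R\rho u)+b_0u,$$
where $|\rho|\le C\gamma$ and $|b_0|\le C\gamma R^2$. Multiply (3.8) by $B_\varepsilon$ and integrate.

- For each of the first two terms, the $x$-integral is at most $(C\gamma+C_\varepsilon/R)\|u\|^2+CR^{-2}\|f\|\|u\|$ in modulus. This follows from (3.7), after moving $\partial_{x_1}$ onto $B_\varepsilon z$ in the second term.
- Integration by parts in $t$ bounds the third term by $C_\varepsilon R^{-2}(\|u\|_{\mathcal Q}^2+\|u(0)\|^2+\|u(1)\|^2)$.
- The $x$-integral of the last term is $-\frac12\int u\,(2\nabla B_\varepsilon\cdot\nabla z+z\Delta B_\varepsilon)\,dx$, which is at most $C_\varepsilon R^{-1}\|u\|^2$ in modulus.

The resulting bound for $Z$ involves only norms of $u$ and $f$, so it extends to general $H$ by the approximation used in Lemma 3.1. Put $Y^2=\|u\|_{\mathcal Q}^2+\|u(1)\|^2$. Since $\|f\|\le2M\|u\|+\|F_0\|$ and $\varepsilon$ is arbitrary,
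$$|Z|\le(C\gamma+o(1))\big(Y^2+\|u(0)\|^2+\|F_0\|_{\mathcal Q}^2\big).$$

**Step 4: absorption.** Insert these bounds into (3.6) and recall that $\Lambda-4M=1$. Fixing $\gamma$ small and then taking $R$ large, we obtain with (3.2)
$$Y\le C\big(\|u(0)\|+\|e^{R^2\varphi(1)}r\|+\|F_0\|_{\mathcal Q}\big)\le C\big(\mathcal E+e^{\gamma R^2}\delta\big).$$
Since $e^{\gamma R^2}T(4R)\le2Y$, the assertion holds for large $X$ with $\gamma_0=\gamma/16$. For bounded $X$ it follows from $T\le2\mathcal E$. ∎

### 3.5. A Carleman estimate with phaseless boundary data

Where $\rho$ and $E$ are positive, boundedness of the coefficients suffices. We identify a set of points $(t,s)$ with the corresponding subset of $\mathcal Q$.

**Proposition 3.4.** *Let $(\varphi,v)$ be a weight with $\rho>0$ and $E>0$ on a compact set $K\subset[0,1]\times\mathbb R$. Let $H\in C([0,1];L^2)$ and $F=LH\in L^2(\mathcal Q)$ satisfy $|F|\le2M|H|$ on $K$. Then for large $R$,*
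$$\|u\|_{\mathcal Q}+\|u(1)\|\le C\Big(\big\|e^{R^2\varphi}(|H|+|F|)\big\|_{K^c}+D_0+D_1\Big),$$
*where $D_j=\|u(j)\|$. Moreover:*

*(i) If $\inf v(1,\cdot)>0$ and $H(1)=-\vartheta\overline{H(1)}+r$ as in (3.1), we may take $D_1=\|e^{R^2\varphi(1)}r\|$.*

*(ii) If $\sup v(0,\cdot)<0$ and $H(0)$ satisfies such a relation with residual $r_0$, we may take $D_0=\|e^{R^2\varphi(0)}r_0\|$.*

*Proof.* Choose a smooth nondecreasing $q_*$, equal to $-35$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, with $q_*(0)=0$ and $q_*'\ge1$ on $[-\frac12,\frac12]$. For small $\kappa>0$ put
$$q(t,\eta)=t\,q_*(\eta/\kappa)-(1-t)\,q_*(-\eta/\kappa).$$
Then $|q|,|q_t|\le35$, and $q_\eta\ge0$ is supported in $|\eta|\le\kappa$. We have $q_\eta\ge1/\kappa$ for $|\eta|\le\kappa/2$, and $|q|\ge\frac12$ otherwise.

Since $q^2\le C_\kappa\eta q$, we may take $\nu=q^2/(2\kappa R^2)$ in Lemma 3.1 for large $R$. Up to $O(\hbar)\|g\|^2$, the first two terms in its integrand then equal $\Re\langle\mathfrak s(t,s,P)g,g\rangle$, where
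$$\mathfrak s=q_t+(E-v_s\eta)q_\eta+\kappa^{-1}\rho q^2 .$$
On a neighbourhood $K'$ of $K$ we have $\rho,E\ge c_0>0$. If $\kappa\sup|v_s|\le c_0/2$, it follows that $\mathfrak s\ge c_0/(4\kappa)-35$ on $K'$ for all $\eta$. Fix $\kappa$ so small that this is at least $140M+3$. In cases (i) and (ii), require also $2\kappa\le\inf|v|$ at the endpoint concerned.

Let $0\le\zeta\le1$ be smooth, with $\zeta=0$ on $K$ and $\zeta=1$ off $K'$. For a suitable $C$ we have $\mathfrak s+C\zeta\ge140M+3$ everywhere. The sharp Gårding inequality [17, Theorem 4.32] states that a nonnegative symbol, bounded with all derivatives, has a quantization with real part at least $-C\hbar$. Hence, for large $R$,
$$\Re\langle\mathfrak sg,g\rangle\ge(140M+2)\|g\|^2-C\|g\|_{K^c}^2 .$$
On the other hand, $2|\langle f,qg\rangle|\le140M\|g\|^2+70\|f\|_{K^c}\|g\|$. Lemma 3.1 therefore gives
$$\|g\|_{\mathcal Q}^2\le\langle qg,g\rangle\Big|_{t=0}^{t=1}+C\big(\|g\|_{K^c}^2+\|f\|_{K^c}^2\big).$$
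The first assertion follows from $|q|\le35$. For (i), apply Lemma 3.2 to the term at $t=1$. For (ii), apply it to $\overline{H(1-t)}$, for which the velocity becomes $-v(1-t,s)$ and the multiplier $-q(1-t,-\eta)$. ∎

## 4. Stability analysis of Inverse Problems 1 and 2

In this section we use weights $\varphi=\Gamma(s-b(t))$, $v=b'(t)$, with $\Gamma=0$ on $(-\infty,0]$ and $\sqrt{\Gamma'}\in C_c^\infty$. For these,
$$E=\Gamma'\Gamma''-b''.$$

### 4.1. Estimate outside the stripe

We first replace the small rate $\gamma_0$ by an arbitrary one.

**Proposition 4.1.** *For each $N>0$ there is $c_N$, depending only on $N$, with the following property. If the pair is admissible on $\{x_1>0\}$, then for $R\ge R_0$,*
$$T(R)\le C\big(e^{c_NR^2}\delta+e^{-NR^2}\mathcal E\big).$$
*Here $C$ and $R_0$ depend only on $N,m,M,\omega$.*

*Proof.* Take $b(t)=t(4-t)/8$, so that $0\le b\le\frac38$, $b'\ge\frac14$ and $b''=-\frac14$. Choose $0\le a_0\in C_c^\infty((0,\infty))$ with
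$$\int_0^{1/2}a_0^2\ge N+1,\qquad (a_0^4)'\ge-\tfrac14 .$$
It suffices to let $a_0$ rise quickly and descend slowly. Set $c_N=1+\int a_0^2$, and choose $S\ge1$ with $\gamma_0S^2\ge c_N$. Let $0\le a_1\in C_c^\infty(\mathbb R)$ be positive exactly on $(0,S+1)$, and put $\Gamma'=(a_0+\varepsilon a_1)^2$. For small $\varepsilon>0$ we have $\Gamma\le c_N$ and $E>0$ everywhere.

Choose $y_0\in(0,\frac12)$ with $\Gamma(y_0)\le1$, and apply Proposition 3.4(i) with $K=\{y_0\le s-b(t)\le S\}$. The region to the left of $K$ contributes at most $Ce^{R^2}\mathcal E$. By (A1) and Proposition 3.3, the region to its right contributes at most
$$Ce^{c_NR^2}T(SR)\le C\big(e^{c_NR^2}\delta+\mathcal E\big).$$
The terms $D_0,D_1$ obey the same bound, since $\varphi=0$ for $s\le0$. Finally, $\varphi\ge N+1$ for $s\ge1$. Dividing by $e^{(N+1)R^2}$ proves the assertion. ∎

### 4.2. Estimate inside the stripe

The next estimate carries smallness inward. It is a half-space version, for $L^2$-solutions, of the lower bounds obtained with moving weights in [3].

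**Proposition 4.2.** *Let $J\subset[0,1]$ be a closed interval of length $\tau$ on which the fields share the medium. Let $J'$ be the concentric interval of length $\tau/4$. With an absolute constant $c_*$, for large $R$,*
$$\|H\|_{J'\times\{x_1>-R\}}\le C\Big(e^{c_*R^2/\tau}\|H\|_{J\times\{x_1>R\}}+e^{-R^2/\tau}\|H\|_{J\times\mathbb R^m}\Big).$$

*Proof.* By parabolic rescaling we may assume $J=[0,1]$. Take $b(t)=64(t-\frac12)^2-3$, and choose $\Gamma$ with $\Gamma'(y)=20y$ on $[\frac12,4]$. Put $c_*=\sup\Gamma$. On
$$K=\{b(t)+\tfrac12\le s\le1\}$$
we have $s-b\in[\frac12,4]$. Hence $\rho>0$ and $E\ge200-128>0$ there.

Let $\chi\in C_c^\infty((0,1))$ equal $1$ on $[\frac14,\frac34]$. Since $b\ge1$ outside this interval, $\chi=1$ near $K$. Apply Proposition 3.4 to $\chi H$, for which $D_0=D_1=0$ and $|L(\chi H)|\le C|H|$. On $K^c$, either $s>1$ or $\varphi\le\Gamma(\frac12)$. For $t\in J'$ and $s>-1$ we have $b\le-2$, and hence $\varphi\ge\Gamma(1)\ge\Gamma(\frac12)+1$. The assertion follows. ∎

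### 4.3. Global stability results

*Proof of Theorems 2.1 and 2.2.* Let $R'\ge R$ be large. Apply Propositions 4.1 and 4.2 with parameter $R'$ and with the origin moved to $x_1=R'$. Take $J=[\frac12,1]$ and $N=2c_*+1$. The first proposition bounds $H$ on $\{x_1>2R'\}$, and the second transfers this bound to $\{x_1>0\}$. Reflection in $x_1$ treats the other half-space. With the absolute constant $c=2c_*+c_N$, we obtain
$$\|H\|_{J'\times\mathbb R^m}\le C\big(e^{cR'^2}\delta+e^{-R'^2}\mathcal E\big).$$
Since $\frac d{dt}\|H\|^2=2\Im\langle F,H\rangle$, we have
$$\|H(t)\|\le e^{2M}\|H(t')\| \tag{4.1}$$
for $t,t'$ in any interval on which the medium is shared. Therefore
$$\|H(1)\|\le C\big(e^{cR'^2}\delta+e^{-R'^2}\mathcal E\big). \tag{4.2}$$
After enlarging $C$, this holds for every $R'\ge R$, because $\|H(1)\|\le\mathcal E$.

In Theorem 2.1, (4.1) gives $\mathcal E\le C_1\|H(1)\|$. Choosing $R'^2=R^2+\log(2CC_1)$ allows us to absorb the last term of (4.2). Another use of (4.1) gives (2.2).

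For Theorem 2.2, put $\theta=1/(1+c)$ and $R'^2=\max\{R^2,\theta\log(\mathcal E/\delta)\}$. Then (4.2) gives (2.3). If $\delta=0$, let $R'\to\infty$ instead. ∎

*Proof of Corollary 2.5.* Suppose that $V_1,V_2$ produce the same holograms. For each $\xi$, the two fields are admissible outside some stripe, as explained in §2.2. By Theorem 2.2 they agree at $t=1$. The scattered waves are bounded continuous $L^2$-valued functions of $\xi$. Superposition therefore shows that the maps $\Psi(0)\mapsto\Psi(1)$ for $V_1$ and $V_2$ agree on Schwartz functions, and hence on $L^2$.

Caro and Ruiz [2, Theorem 2] proved that for $m\ge2$ this map determines $V$ among all potentials with $e^{\lambda|x|}V\in L^2(\mathcal Q)\cap L^\infty(\mathcal Q)$ for every $\lambda>0$. Thus $V_1=V_2$. ∎

## 5. Uniqueness analysis of Inverse Problem 3

### 5.1. Improvement of Gaussian decay

Assume the hypotheses of Theorem 2.3. After a translation and an arbitrarily small decrease of $a$, we have $G=\{x_1>0\}$. Then $r=0$ on $G$, and in case (b) also $r_0=0$ on $G$. Improving Gaussian bounds successively is the strategy of [4]. We implement it by a connectedness argument.

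For a smooth positive function $\ell$ on $[0,1]$, define
$$T_\ell(R)=\|H\|_{\{(t,x):\,x_1>R\ell(t)\}}+\|H(1)\|_{\{x_1>R\ell(1)\}},$$
$$\lambda(\ell)=\liminf_{R\to\infty}\frac{-2\log T_\ell(R)}{R^2}\in[0,\infty].$$
The definition gives, for any constant $\kappa>0$,
$$\ell\ge\kappa\tilde\ell\quad\Longrightarrow\quad\lambda(\ell)\ge\kappa^2\lambda(\tilde\ell). \tag{5.1}$$
Proposition 3.3, applied to the half-space $\{x_1>X\}$, yields $T(2X)\le C(e^{-aX^2}+e^{-\gamma_0X^2})$. Hence
$$\lambda(1)>0 . \tag{5.2}$$

**Lemma 5.1.** *Let $\ell(0)=1$, $\ell'(1)>0$ and $\ell^3\ell''=w^2$, where $w$ is a constant with $0<w<\lambda(\ell)$. Then $\lambda(\ell)\ge2a$. In case (b), if also $\ell'(0)<0$, then $\lambda(\ell)=\infty$.*

*Proof.* Let $\lambda_1=2a$ for the first assertion, and let $\lambda_1>0$ be arbitrary for the second. Suppose that $\lambda(\ell)<\lambda_1$. Choose $w<\lambda_0<\lambda(\ell)$ and put
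$$h(y)=y\Big(\lambda_0^2+\frac{\lambda_1^2-\lambda_0^2}{1+y^2}\Big)^{1/2},\qquad y>0.$$
Then $hh'\ge\lambda_0^2y$ and $h\le\lambda_1y$. The quotient $h(y)/y$ tends to $\lambda_1$ at zero and to $\lambda_0$ at infinity. We can therefore fix $S>1$ with
$$2\int_0^{S+1}h<\lambda(\ell)S^2 . \tag{5.3}$$

Let $0<\varepsilon<y_1<1$. Take a smooth cutoff $0\le\zeta\le1$, supported in $(\varepsilon/2,S+1)$ and equal to $1$ on $[\varepsilon,S]$. Define $\Gamma$ by $\Gamma'=\zeta^2h$ and $\Gamma=0$ on $(-\infty,0]$. Let $\iota$ be smooth and positive, with $\iota'$ compactly supported and $\iota(y)=y$ on $[\varepsilon/2,S+1]$. With $y=s/\ell(t)$, the pair
$$\varphi=\Gamma(y),\qquad v=\ell'(t)\,\iota(y)$$
is a weight, and $\inf v(1,\cdot)>0$. On $K=\{\varepsilon\le y\le S\}$ we have $\rho>0$ and
$$E=\ell^{-3}\big(hh'-w^2y\big)>0 .$$

Apply Proposition 3.4(i). The terms on its right-hand side behave as follows as $R\to\infty$.

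- The region $y<\varepsilon$ contributes at most $Ce^{\lambda_1\varepsilon^2R^2/2}$.
- The region $y>S$ contributes at most $Ce^{R^2\sup\Gamma}T_\ell(SR)$, which is bounded by (5.3).
- $D_1$ is bounded, since $\varphi(1)=0$ on the support of $r$.
- For the first assertion, $D_0$ is bounded because $R^2\varphi(0)\le a\max(x_1,0)^2$. For the second, $\sup v(0,\cdot)<0$, and we use part (ii) together with $r_0=0$ on $G$.

It follows that
$$T_\ell(y_1R)\le C\exp\Big(R^2\Big(\tfrac12\lambda_1\varepsilon^2-\int_\varepsilon^{y_1}h\Big)\Big).$$
Hence $\lambda(\ell)\ge y_1^{-2}\big(2\int_\varepsilon^{y_1}h-\lambda_1\varepsilon^2\big)$. Letting $\varepsilon\to0$ and then $y_1\to0$ gives $\lambda(\ell)\ge\lambda_1$, a contradiction. ∎

### 5.2. Global uniqueness results

*Proof of Theorem 2.3.* For $0\le p\le1$ and $w>0$ consider
$$\ell_{p,w}(t)=\big((1-pt)^2+w^2t^2\big)^{1/2}.$$
These functions satisfy
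$$\ell(0)=1,\qquad \ell^3\ell''=w^2,\qquad \ell'(0)=-p,\qquad \ell(1)\ell'(1)=w^2-p(1-p).$$

*(a)* Since $2a>\frac12$ and $p(1-p)\le\frac14$, the set
$$\mathcal P=\{(p,w):\ 0\le p\le1,\ \sqrt{p(1-p)}<w<2a\}$$
is connected. By (5.1), $\lambda(\ell_{p,w})$ is a continuous function from $\mathcal P$ to $[0,\infty]$. By Lemma 5.1, the relatively open subset $\{\lambda>w\}$ equals the relatively closed subset $\{\lambda\ge2a\}$. It contains $(0,w)$ for small $w$, by (5.2) and $\ell_{0,w}\ge1$. Hence it is all of $\mathcal P$.

In particular, $\lambda(\ell_{1,w})>\frac12$ for arbitrarily small $w$. On $J=[1-w,1]$ we have $\ell_{1,w}\le\sqrt2\,w$. For large $R$ this gives
$$\|H\|_{J\times\{x_1>R\}}\le e^{-R^2/(8w^2)} .$$
Fix $w<1/(8c_*)$ and let $R\to\infty$ in Proposition 4.2 with $\tau=w$. We obtain $H=0$ on $J'\times\mathbb R^m$, and (4.1) gives $H=0$ everywhere.

*(b)* Take $0<p<w^2$ with $w$ small. Then $\ell_{p,w}\ge\frac12$, so $\lambda(\ell_{p,w})\ge\lambda(1)/4>w$. Lemma 5.1 gives $\lambda(\ell_{p,w})=\infty$, and thus $\lambda(1)=\infty$ by (5.1). Conclude as before, using Proposition 4.2 with $J=[0,1]$. ∎

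*Proof of Corollary 2.4.* By §2.2, (A1) holds on all of $\mathbb R^m$ for suitable $M,\omega$. In particular the fields share the medium. The function $H(1)$ is uniformly continuous and square integrable, so it tends to zero at infinity. Hence $W=2\Psi_1(1)-H(1)$ satisfies (A2) on a smaller half-space. Apply Theorem 2.3(a). ∎

### 5.3. Optimality

**The Gaussian threshold and exponential growth.** The free wave
$$g_0(t,x)=i\big(1+i(t-1)\big)^{-m/2}\exp\Big(-\frac{|x|^2}{2+2i(t-1)}\Big)$$
is imaginary at $t=1$. The fields $\Psi_{1,2}=1\pm g_0$ therefore have the same hologram, and $W=2$. Their initial difference has modulus $Ce^{-|x|^2/4}$. Thus Theorem 2.3(a) fails for every $a<\frac14$. The same pair satisfies $\delta\le e^{-\mathfrak f/16}\|H(0)\|$ for $G=\{|x_1|>R\}$, so the exponential growth in (2.2) cannot be avoided.

**Uniform continuity of the reference wave.** Let $W=e^{i|x|^2/2}$, the field of a point source in the object plane. Let $\psi\ne0$ be real, even, smooth and compactly supported. For a suitable unimodular constant $c_1$, the free wave with $H(0)=c_1e^{-i|x|^2/2}\psi$ satisfies $H(1)=iW\hat\psi$. Hence $\Re(\overline WH(1))=0$. This shows that the bounds $1/M\le|W|\le M$ alone do not suffice in (A2).

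**Failure of Lipschitz stability for thick specimens.** Fix a ball $\Omega$ and any thickness $0<\tau\le\frac12$. Compare the empty plane wave with the field for $V=\varepsilon V_0$, where $V_0\in C_c^\infty((0,\tau)\times\Omega)$. In every Sobolev space,
$$H(1)=\varepsilon u_1+O(\varepsilon^2),\qquad u_1=-i\int_0^\tau e^{i(1-t)\Delta/2}V_0(t)\,dt .$$
The pair is admissible with $M=3$ and a fixed linear $\omega$ once $\varepsilon$ is small, and
$$\frac{\|I_1-I_2\|}{\|H(1)\|}\longrightarrow\frac{2\|\Re u_1\|}{\|u_1\|}\qquad(\varepsilon\to0).$$
A function orthogonal to all such $u_1$ is the final value of a free wave vanishing on $(0,\tau)\times\Omega$. It is zero by Holmgren's theorem. The functions $u_1$ are therefore dense in $L^2$, and the quotient can be made arbitrarily small. So the second term of (2.3) cannot be dropped, even if the whole hologram is used.

## 6. Discussion and conclusions

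The well-posedness found in [11] does not depend on linearization, plane wave illumination or free propagation. It holds whenever a uniformly continuous reference wave surrounds the specimen in a uniformly continuous medium, and the error amplification remains exponential in the Fresnel number. Continuity is measured in units of the Fresnel length. Beam and medium may therefore vary by amounts of order one on a scale $\mathfrak f^{-1/2}$ times the width of the stripe.

Two features of the standard model do matter. Lipschitz stability requires a thin specimen and gives way to Hölder stability at any positive thickness. Localization cannot be dropped either, although Gaussian decay on one side suffices for uniqueness. In the coordinates of [11], the critical example of §5.3 is $e^{-\mathfrak f|x|^2/4}e^{-i\mathfrak f|x|^2/4}$. It carries the same chirp as the least stable modes identified there.

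We have not optimized $c$ or $\theta$, and we have not treated the endpoint $a=\frac14$. Condition (A2) excludes beams of finite power and speckle fields whose zeros fill the detector plane. These cases, as well as partial coherence, would require a replacement for Lemma 3.2.
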